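\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\d}{\mathrm{d}}
\title{Minimax Generalization Error in Non-Negative Matrix Factorization with Unbounded Entries:\\ A Logarithmic Jump at Tweedie Power Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) is known to have the same real log canonical threshold for normal, Poisson and exponential observations, when the entries lie in a compact set of positive numbers. This robustness concerns one fixed true matrix. We ask how far it extends to bounds that are uniform in the true matrix. We consider Tweedie observations with known power $p\geq1$, whose $M\times N$ mean is a product of positive matrices of inner dimension $H$, where $2\leq H\leq\min\{M,N\}$ and the entries are otherwise unrestricted. For every sample size $n$, the minimax generalization error has order $H(M+N)/n$ if $p\leq2$, which includes the exponential distribution. If $p>2$, which includes the inverse Gaussian distribution, it is larger by the factor $\log(e\min\{M,N\}/H)$. Upper and lower bounds match up to constants depending only on $p$. The logarithm is caused by true matrices whose entries grow with $n$, and we prove that such growth is necessary.
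\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) is used to analyze images, documents and audio signals \cite{Lee,Fevotte}, and the noise distribution is chosen to suit the data. A common choice is the Tweedie family, in which the variance is the $p$-th power of the mean \cite{Jorgensen,Tan}. The powers $p=0,1,2,3$ give the normal, Poisson, exponential and inverse Gaussian distributions. The corresponding loss is the $\beta$-divergence with $\beta=2-p$, which for $p=2$ is the Itakura--Saito divergence.

NMF is not a regular statistical model. For a fixed true matrix, its Bayesian generalization error behaves as $\lambda/n$, where $n$ is the sample size and $\lambda$ is the real log canonical threshold (RLCT) \cite{Watanabe}. For $M\times N$ matrices, model inner dimension $H$, and a positive true factorization of inner dimension $H_0$, Hayashi and Watanabe \cite{HW} proved
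\begin{equation}\label{HWbound}
\lambda\leq\tfrac12\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right].
\end{equation}
This is below the value $d/2$ of a regular model with $d=H(M+N)$ parameters. They also showed that normal, Poisson and exponential observations give the same RLCT on compact sets of positive parameters. The bound was tightened in \cite{HW2}, and Hayashi, Maeda and Esaki \cite{HME} replaced $M+N-1$ by $M+N-H_0$ for true factorizations in the interior of the parameter set. In all these results, the remainder $o(1/n)$ depends on the true matrix.

Outside the normal case, uniform bounds for a low-rank mean have been studied mainly for count data. There are bounds with a logarithmic factor and a minimum intensity \cite{Soni}, sharp bounds in Frobenius norm \cite{McRae}, and nearly sharp bounds in $L_1$ norm \cite{Jain} and in Kullback--Leibler divergence \cite{Falahatgar}. For mixtures of known densities, optimal Kullback--Leibler bounds without bounded density ratios were obtained in \cite{Compton}. We know of no earlier determination of the minimax order for NMF with $p>1$ and unrestricted entries.

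In this paper, we determine that order for all $p\geq1$, $n\geq1$ and $2\leq H\leq\min\{M,N\}$. A uniform bound of order $d/n$ holds if and only if $p\leq2$. Thus the exponential distribution, the last one treated in \cite{HW}, is exactly the endpoint. For $p>2$ we construct true matrices, with entries growing with $n$, on which every learning method loses a logarithmic factor, and we prove that the construction is optimal up to a constant. The case $p=1$ is close to the work on count data above, and is included because our proof covers it.

The paper is arranged as follows. Section 2 gives the framework and the Main Theorem. Section 3 prepares lemmas, and Section 4 proves the Main Theorem. Section 5 discusses its relation to the RLCT and to compactness, and Section 6 concludes.

\section{Framework and Main Result}

\subsection{Framework of Learning with Tweedie Observations}

We first recall the Tweedie family \cite{Jorgensen}. Fix $p\geq1$ and put, for $x>0$,
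\[
\theta(x)=\int_1^xu^{-p}\,\d u,\qquad \kappa(x)=\int_1^xu^{1-p}\,\d u .
\]
For $p=1$, let $\nu_1$ be the unit mass at $1$. For $p>1$, put $\alpha=(p-2)/(p-1)$ and let $\nu_1(\d w)\propto w^{-1-\alpha}e^{-w/(p-1)}\d w$ on $(0,\infty)$, normalized by $\int w\,\nu_1(\d w)=1$. The measure $\nu_x=e^{w\theta(x)}\nu_1$ satisfies $\int w\,\nu_x(\d w)=x$, and hence $\int(e^{w\theta(x)}-1)\nu_1(\d w)=\kappa(x)$.

For $t>0$, let $T_t(x)$ be the distribution on $[0,\infty)$ with Laplace transform $z\mapsto\exp\{-t\int(1-e^{-zw})\nu_x(\d w)\}$. Then $T_1(x)$ is the Tweedie distribution with mean $x$ and variance $x^p$, and
\begin{equation}\label{density}
\frac{\d T_t(x)}{\d T_t(1)}(w)=\exp\{w\theta(x)-t\kappa(x)\}.
\end{equation}
The sum of independent $T_t(x)$ and $T_{t'}(x)$ variables has distribution $T_{t+t'}(x)$ and is sufficient for $x$. For $p>1$ and $U>0$, a change of variables in $\nu_x$ gives
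\begin{equation}\label{scaling}
w\sim T_t(x)\quad\Longrightarrow\quad U^{1-p}w\sim T_{tU^{2-p}}(x/U).
\end{equation}

For a matrix $P$ with positive entries, $T_t(P)$ denotes the product of the $T_t(P_{ij})$. The training data $W^n=(W_1,\dots,W_n)$ are independent matrices from the true distribution $q_P=T_1(P)$. A \emph{learning method} is a Markov kernel that gives a predictive distribution $\hat q(\cdot|W^n)$. Its generalization error is
\[
G=\KL\bigl(q_P\,\|\,\hat q(\cdot|W^n)\bigr),
\]
and $\E_P[G]$ is the expectation over the training data. If $P$ has a finitely supported prior, the prior average of $\E_P[G]$ is minimized by the Bayesian predictive distribution. The minimum is the conditional mutual information $I(P;W_{n+1}|W^n)$.

\subsection{Main Theorem}

\begin{defi}[\textbf{Minimax generalization error of NMF}]
We put
\[
\cG_p=\inf_{\hat q}\ \sup_{A,B}\ \E_{AB}[G],
\]
where $\hat q$ ranges over all learning methods, and $A$ and $B$ range over all $M\times H$ and $H\times N$ matrices with positive entries.
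\end{defi}

For $1\leq r\leq\min\{M,N\}$, we write
\[
\Lambda_r=\begin{cases}1&(1\leq p\leq2),\\ \log\bigl(e\min\{M,N\}/r\bigr)&(p>2).\end{cases}
\]

\begin{thm}[\textbf{Main Theorem}]\label{main}
For each $p\geq1$ there are $c_p,C_p>0$ such that, for all $n\geq1$ and $2\leq H\leq\min\{M,N\}$,
\[
c_p\,\frac{H(M+N)}{n}\,\Lambda_H\ \leq\ \cG_p\ \leq\ C_p\,\frac{H(M+N)}{n}\,\Lambda_H .
\]
\end{thm}

We prove both sides in a stronger form. The constants in the lower bound do not depend on $p$.

\begin{thm}\label{lower}
Let $n\geq1$ and $2\leq H\leq\min\{M,N\}$. Put $h=\lfloor H/2\rfloor$ and $\ell=\lfloor\min\{M,N\}/h\rfloor$. Then
\[
\cG_p\geq\frac{h\max\{M,N\}\log\ell}{8(n+1)}\quad(p>2),\qquad
\cG_p\geq\frac{H\max\{M,N\}}{4e^2n}\quad(1\leq p\leq2).
\]
\end{thm}

The upper bound depends only on the ordinary rank, which need not be known.

\begin{thm}\label{upper}
For each $p\geq1$ and $M,N,n\geq1$, there is a learning method such that every $M\times N$ matrix $P$ with positive entries satisfies
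\[
\E_P[G]\leq C_p\,\frac{r(M+N)}{n}\,\Lambda_r,\qquad r=\mathrm{rank}\,P .
\]
\end{thm}

These two theorems imply the Main Theorem, because $h\geq H/3$, $\ell\geq\max\{2,\min\{M,N\}/H\}$, and $r\Lambda_r$ increases with $r$.

\section{Preparation}

We prepare seven lemmas. Theorem \ref{lower} uses only Lemma \ref{replica} and the formulas (\ref{K}) and (\ref{b}). The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line, and $\asymp$ means equality up to such constants. The symbols $\vee$ and $\wedge$ denote the entrywise maximum and minimum.

The affinity of two distributions is $\aff(Q,Q')=\int\sqrt{\d Q\,\d Q'}$. By (\ref{density}), we have $\KL(T_t(x)\|T_t(y))=tK(x,y)$ and $\aff(T_t(x),T_t(y))=e^{-tb(x,y)}$, where
\begin{align}
K(x,y)&=\int_x^y(u-x)u^{-p}\,\d u,\label{K}\\
b(x,y)&=\frac{\kappa(x)+\kappa(y)}2-\kappa(z)=\frac12\int\bigl(e^{w\theta(x)/2}-e^{w\theta(y)/2}\bigr)^2\nu_1(\d w),\label{b}
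\end{align}
and $z$ is defined by $2\theta(z)=\theta(x)+\theta(y)$. The last expression shows that $\sqrt b$ is a metric, and that $b$ decreases when the interval between its arguments shrinks. For matrices, $K$ and $b$ denote sums over the entries.

\begin{lem}\label{compare}
For $0<x\leq y$,
\[
b(x,y)\asymp K(x,y)\asymp\int_x^\infty\min\Bigl\{1,\frac{(y-x)^2}{u^2}\Bigr\}u^{1-p}\,\d u .
\]
Moreover, $K(x,y)\leq Cb(x,y)$ whenever $x\leq2y$.
\end{lem}

\begin{proof}
The three functions are homogeneous of degree $2-p$, so we may take $x=1$. They are continuous and positive for $y>1$. Divided by $(y-1)^2$, they tend to $1/8$, $1/2$ and $1/p$ as $y\downarrow1$. For $y\geq2$ they equal
\[
\kappa(y)/2-\kappa(z),\qquad\kappa(y)-\theta(y),\qquad\kappa(y-1)+(y-1)^{2-p}/p .
\]
If $p>2$, all three increase to finite limits as $y\to\infty$. If $p\leq2$, their ratios to $\kappa(y)$ tend to $1/2$, $1$ and $2/p$, because $z$ is bounded for $p>1$ and $z=\sqrt y$ for $p=1$. This proves the first claim. For $y<x\leq2y$, (\ref{K}) gives $K(x,y)\leq2^pK(y,x)$, which proves the second.
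\end{proof}

Inequalities of the following type are well known \cite{HO,Zhang}.

\begin{lem}\label{replica}
Let $Z$ have a finitely supported prior $\pi$, let $\xi$ have distribution $Q_Z$ given $Z$, and let $Z'$ be a new draw from the posterior given $\xi$. Then
\[
I(Z;\xi)\geq\E\bigl[-\log\aff(Q_Z,Q_{Z'})\bigr],\qquad
I(Z;\xi)\geq-\log\sum_{z,z'}\pi(z)\pi(z')\aff(Q_z,Q_{z'}).
\]
\end{lem}

\begin{proof}
Let $f_z$ be the density of $Q_z$ with respect to the marginal distribution of $\xi$. The triple $(Z,Z',\xi)$ has density $\pi(z)\pi(z')f_zf_{z'}$. Hence $F=(f_Z(\xi)f_{Z'}(\xi))^{-1/2}$ satisfies
\[
\E\log F=-I(Z;\xi),\qquad\E\frac{F}{\aff(Q_Z,Q_{Z'})}\leq1,\qquad\E F=\sum_{z,z'}\pi(z)\pi(z')\aff(Q_z,Q_{z'}).
\]
Both claims follow from Jensen's inequality.
\end{proof}

In the rest of this section, $P$ is a random matrix with finitely many possible values, each with positive entries and rank at most $r$. Further, $R$ is a fixed matrix with positive entries, $t>0$, and $V\sim T_t(P)$. We put
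\[
d=r(M+N),\qquad s=\E\,b(P,R),\qquad\Phi(x)=d\log(2+x/d).
\]
The function $\Phi$ is increasing and concave. It satisfies $\Phi(ax)\leq\Phi(x)+d\log a$ for $a\geq1$, and $\Phi(x)\leq\varepsilon x+C_\varepsilon d$ for every $\varepsilon>0$. Auxiliary variables are always drawn independently of $V$ given $P$.

We can write $P=XY$ with $d$ real parameters, so each entry of $P$ is a quadratic polynomial in them. By Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, $m\geq d$ polynomials of degree at most two in $d$ variables have at most $(16em/d)^d$ sign vectors in $\{-,0,+\}^m$. Thus, for any $m$,
\begin{equation}\label{signs}
\text{$m$ comparisons of entries of $P$ with fixed numbers have at most $e^{C\Phi(m)}$ outcomes.}
\end{equation}

Our aim is to bound $I(P;V)$ by a small multiple of $ts$ plus a dimension term. We use an artificial observation whose likelihood is a polynomial up to normalization.

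\begin{defi}[\textbf{Flags of intensity $\gamma$}]
For each $(i,j)$, draw a Poisson process of \emph{thresholds} $u\in(R_{ij},\infty)$ with intensity $\gamma u^{1-p}\d u$. These processes are independent of each other and of $P$. Put
\[
a_u(x,\rho)=\frac{x-\rho}{\sqrt{u^2+(x-\rho)^2}}.
\]
Given $P$, each threshold is \emph{flagged} independently with probability $a_u(P_{ij},R_{ij})^2$. The observation $\xi$ consists of all thresholds, the set of flagged ones, and the sign of $P_{ij}-R_{ij}$ at each flagged one. We denote the number of flags by $k$.
\end{defi}

Part (b) below combines Shtarkov's sum \cite{Shtarkov} and barycentric spanners \cite{AK} with a dimension count in the spirit of \cite{RBG}.

\begin{lem}\label{flags}
Let $P'$ be a new draw from the posterior given $\xi$, and let $0<\delta\leq1$. Then
\begin{enumerate}
\item[(a)] $\E k\leq C\gamma s$,
\item[(b)] $I(P;\xi)\leq C\Phi(\gamma s)$,
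\item[(c)] $\gamma\delta^p\,\E\,b(P\vee\delta R,\,P'\vee\delta R)\leq C\Phi(\gamma s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $a_u(x,\rho)^2\leq\min\{1,(x-\rho)^2/u^2\}$, Lemma \ref{compare} gives $\int_\rho^\infty a_u(x,\rho)^2u^{1-p}\d u\leq Cb(x,\rho)$. We sum this over the entries.

(b) Condition on the thresholds. Almost surely $\sum u^{-2}<\infty$. The probability that the flagged set equals a finite set $S$ is
\[
v_P(S)=\prod_{(i,j,u)\in S}\frac{(P_{ij}-R_{ij})^2}{u^2}\Bigg/\prod_{\text{all }(i,j,u)}\Bigl(1+\frac{(P_{ij}-R_{ij})^2}{u^2}\Bigr).
\]
Fix $k$. For $|S|=k$, the numerator is a polynomial of degree at most $4k$ in $(X,Y)$, and the denominator does not depend on $S$. Hence the vectors $v_P=(v_P(S))_{|S|=k}$ span a space of dimension $m\leq\binom{4k+d}{d}$.

Among these finitely many vectors, choose a basis $v_{P_1},\dots,v_{P_m}$ whose determinant, in fixed coordinates on the span, has the largest absolute value. By Cramer's rule, each $v_P$ is a combination of the basis with coefficients in $[-1,1]$. Therefore
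\[
\sum_{|S|=k}\max_Pv_P(S)\leq\sum_{l=1}^m\sum_{|S|=k}v_{P_l}(S)\leq m\leq e^{C\Phi(k)}.
\]
By (\ref{signs}), each $S$ has at most $e^{C\Phi(k)}$ possible sign vectors. So the signed sets $\sigma$ of size $k$ satisfy $\sum_{\sigma}\max_P\Pr(\sigma|P)\leq e^{C\Phi(k)}$. It follows that
\[
Q(\sigma)=\frac{\max_P\Pr(\sigma|P)}{(k+1)(k+2)\,e^{C\Phi(k)}},\qquad k=|\sigma|,
\]
has total mass at most one. Since the thresholds are independent of $P$,
\[
I(P;\xi)\leq\E\log\frac{\Pr(\sigma|P)}{Q(\sigma)}\leq\E\bigl[2\log(k+2)+C\Phi(k)\bigr]\leq C\Phi(\E k).
\]
Here we used $\log(k+2)\leq\Phi(k)$ and concavity. Now (a) gives (b).

(c) Consider one threshold and two true values with amplitudes $a=a_u(x,\rho)$ and $a'=a_u(y,\rho)$. A flag with sign $\pm$ has probability $a_\pm^2$, where $a_\pm=(\pm a)\vee0$. Hence one minus the affinity of the two outcome distributions is at least
\[
\tfrac12\{(a_+-a'_+)^2+(a_--a'_-)^2\}\geq\tfrac14(a-a')^2 .
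\]
Given the thresholds, affinities multiply. Averaging the product over the Poisson processes shows that the distributions $Q_P$ of $\xi$ satisfy
\[
-\log\aff(Q_P,Q_{P'})\geq\frac\gamma4\sum_{i,j}\int_{R_{ij}}^\infty\{a_u(P_{ij},R_{ij})-a_u(P'_{ij},R_{ij})\}^2u^{1-p}\,\d u .
\]
By Lemma \ref{replica} and (b), it remains to prove
\begin{equation}\label{separate}
\int_\rho^\infty\{a_u(x,\rho)-a_u(y,\rho)\}^2u^{1-p}\,\d u\geq c\,\delta^p\,b(x\vee\delta\rho,\,y\vee\delta\rho).
\end{equation}
As $a_u(\cdot,\rho)$ is increasing, we may assume $\delta\rho\leq x<y$. Let $u\geq x/\delta$. Then $u\geq x\vee\rho$, so $|z-\rho|\leq2u$ for $z\in[x,x+u]$. On this interval,
\[
\partial_za_u(z,\rho)=u^2\{u^2+(z-\rho)^2\}^{-3/2}\geq5^{-3/2}/u .
\]
The left side of (\ref{separate}) is therefore at least
\[
\frac1{125}\int_{x/\delta}^\infty\min\Bigl\{1,\frac{(y-x)^2}{u^2}\Bigr\}u^{1-p}\d u
\geq\frac{\delta^p}{125}\int_x^\infty\min\Bigl\{1,\frac{(y-x)^2}{v^2}\Bigr\}v^{1-p}\d v,
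\]
where $v=\delta u$. Lemma \ref{compare} completes the proof.
\end{proof}

The divergence $K(x,\rho)$ can be far larger than $b(x,\rho)$ when $x>2\rho$. The next lemma avoids this loss by generating that part of the data from the flags.

\begin{lem}\label{simulate}
$I(P;V)\leq C(d+ts)$.
\end{lem}

\begin{proof}
Draw flags $\xi$ of intensity $5t$. If $2R_{ij}<u\leq P_{ij}$, then $P_{ij}-R_{ij}\geq u/2$, so $a_u(P_{ij},R_{ij})^2\geq1/5$. Keep each flagged threshold in this range with probability $1/\{5a_u(P_{ij},R_{ij})^2\}$, and discard all other thresholds. Given $P$, the kept thresholds $\Pi_{ij}$ form independent Poisson processes with intensity $tu^{1-p}\d u$ on $(2R_{ij},P_{ij}]$. Given $\xi$, there are at most $2^k$ possibilities for $\Pi=(\Pi_{ij})$. By Lemma \ref{flags},
\[
I(P;\Pi)\leq I(P;\xi)+\E k\,\log2\leq C(d+ts).
\]

The measure $J_u(\d w)=w\,\nu_u(\d w)/u$ is a probability distribution, and $\nu_y-\nu_x=\int_x^yJ_u\,u^{1-p}\d u$. Draw $V^0\sim T_t(P\wedge2R)$ independently of $\Pi$ given $P$. For each $u\in\Pi_{ij}$, add to $V^0_{ij}$ an independent variable with distribution $J_u$. Comparing Laplace transforms, we see that the result has distribution $T_t(P)$. The additions depend on $P$ only through $\Pi$, so $I(P;V)\leq I(P;V^0)+I(P;\Pi)$. Finally, Lemma \ref{compare} gives
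\[
I(P;V^0)\leq\E\,\KL\bigl(T_t(P\wedge2R)\,\|\,T_t(R)\bigr)\leq Cts.\qedhere
\]
\end{proof}

\begin{lem}\label{reduce}
Let $\tilde R$ be a random matrix with finitely many values, such that each $\tilde R_{ij}$ lies between $P_{ij}$ and $R_{ij}$. For $0<\delta\leq1$,
\[
I(P;V)\leq I(P;\tilde R)+C\Bigl\{\Phi(ts)+d\log\frac1\delta+t\,\E\,b(P,P\vee\delta\tilde R)\Bigr\}.
\]
\end{lem}

\begin{proof}
First let $\tilde R=R$. Take flags of intensity $\gamma=t\delta^{-p}$, and put $R'=P'\vee\delta R$ with $P'$ as in Lemma \ref{flags}. Applying Lemma \ref{simulate} conditionally on $R'$, with reference matrix $R'$, we get
\[
I(P;V)\leq I(P;R')+I(P;V|R')\leq I(P;\xi)+C\{d+t\,\E\,b(P,R')\}.
\]
We have $b(P,R')\leq2b(P,P\vee\delta R)+2b(P\vee\delta R,R')$. The claim follows from Lemma \ref{flags}(b),(c) and $\Phi(\gamma s)\leq\Phi(ts)+pd\log(1/\delta)$.

In general, $I(P;V)\leq I(P;\tilde R)+I(P;V|\tilde R)$. We apply the first case conditionally on $\tilde R$, with reference matrix $\tilde R$, and use the concavity of $\Phi$ and $\E\,b(P,\tilde R)\leq s$.
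\end{proof}

The last term in Lemma \ref{reduce} comes only from entries far below their reference values. The threshold $p=2$ arises from these entries. We put
\[
\omega(t)=\begin{cases}1&(p<2),\\ 1+1/t&(p=2),\\ \log(2+MN/d)&(p>2).\end{cases}
\]

\begin{lem}\label{contract}
$I(P;V)\leq ts/8+Cd\,\omega(t)$.
\end{lem}

\begin{proof}
Let $L\geq2$, and let $C_L$ denote constants that depend only on $p$ and $L$. It suffices to prove
\begin{equation}\label{goal}
I(P;V)\leq C\Phi(ts)+Cts/L+C_L\,d\,\omega(t),
\end{equation}
because we can then fix a large $L$ and use $\Phi(x)\leq\varepsilon x+C_\varepsilon d$.

\medskip\noindent(Case 1) $p<2$.

Take $\tilde R=R$ and $\delta=L^{-1/(2-p)}\leq1/2$. If $x<\delta\rho$, then $b(x,\delta\rho)\leq C(\delta\rho)^{2-p}$ by Lemma \ref{compare}, whereas $b(x,\rho)\geq b(\rho/2,\rho)=c\rho^{2-p}$. Hence $b(P,P\vee\delta R)\leq Cb(P,R)/L$, and Lemma \ref{reduce} gives (\ref{goal}).

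\medskip\noindent(Case 2) $p=2$.

Put $\Delta=L(1+1/t)$ and $\delta=e^{-\Delta}$. Call $(i,j)$ \emph{deep} if $P_{ij}\leq\delta R_{ij}$, and in that case put $m_{ij}=\lfloor\log(R_{ij}/P_{ij})/\Delta\rfloor\geq1$. For $x\leq\rho/e$ we have
\begin{equation}\label{twofacts}
b(x,\rho)\geq c\log(\rho/x),\qquad\int_\rho^{2\rho}a_u(x,\rho)^2u^{1-p}\,\d u\geq c .
\end{equation}
The first inequality follows from $K(x,\rho)=\log(\rho/x)-1+x/\rho$, and the second from $a_u(x,\rho)^2\geq1/17$.

Draw flags $\xi$ of intensity $L$, and let $S$ be the set of entries with at least one flag. Put $\tilde R_{ij}=\delta^{m_{ij}}R_{ij}$ for deep entries in $S$, and $\tilde R_{ij}=R_{ij}$ otherwise. Then $P_{ij}>\delta\tilde R_{ij}$ except at deep entries outside $S$. By (\ref{twofacts}), given $P$, a deep entry is outside $S$ with probability at most $e^{-cL}$. Hence
\[
\E\,b(P,P\vee\delta\tilde R)\leq e^{-cL}s\leq Cs/L .
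\]

Given $\xi$, the matrix $\tilde R$ is specified by the set of deep entries in $S$ and by their values $m_{ij}$. The set has at most $e^{C\Phi(k)}$ possibilities by (\ref{signs}), and each $m_{ij}$ can be written in unary with $m_{ij}$ bits. By (\ref{twofacts}), the sum of $m_{ij}$ over the deep entries is at most $Cb(P,R)/\Delta$. Lemma \ref{flags}(a),(b) now gives
\[
I(P;\tilde R)\leq C\Phi(Ls)+Cs/\Delta\leq C\Phi(ts)+Cd\log\Delta+Cts/L,
\]
where we used $L\leq t\Delta$. Since $\log(1/\delta)=\Delta=L\omega(t)$, Lemma \ref{reduce} gives (\ref{goal}).

\medskip\noindent(Case 3) $p>2$.

Take $\delta=1/2$, and call $(i,j)$ deep if $P_{ij}<R_{ij}/2$. By Lemma \ref{compare}, deep entries satisfy $b(P_{ij},R_{ij})\asymp P_{ij}^{2-p}$. Define $g_0$ by $tg_0^{2-p}=d/(MN)$, and put $g_m=2^{-m}g_0$. For a deep entry with $P_{ij}\leq g_0$, let $m_{ij}$ be the largest $m$ with $P_{ij}\leq g_m$, and put
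\[
\tilde R_{ij}=g_{m_{ij}}\in[P_{ij},2P_{ij}).
\]
For all other entries, put $\tilde R_{ij}=R_{ij}$. Only deep entries with $P_{ij}>g_0$ contribute to $b(P,P\vee\delta\tilde R)$, so
\[
t\,b(P,P\vee\delta\tilde R)\leq CMN\,tg_0^{2-p}=Cd .
\]

Let $m_*$ be the least $m\geq0$ with $tg_m^{2-p}\geq L$. Then $m_*\leq C_L\omega(t)$. To specify $\tilde R$, we first compare every $P_{ij}$ with $R_{ij}/2,g_0,\dots,g_{m_*}$. By (\ref{signs}), the outcome has entropy at most $C\Phi((m_*+2)MN)\leq C_Ld\,\omega(t)$. For each deep entry with $m_{ij}\geq m_*$, we then write $m_{ij}-m_*+1$ in unary. Such an entry satisfies
\[
t\,b(P_{ij},R_{ij})\geq cL\,2^{(p-2)(m_{ij}-m_*)}\geq cL(m_{ij}-m_*+1).
\]
Hence $I(P;\tilde R)\leq C_Ld\,\omega(t)+Cts/L$, and Lemma \ref{reduce} gives (\ref{goal}).
\end{proof}

The last lemma removes the reference matrix.

\begin{lem}\label{double}
If $V,V'\sim T_t(P)$ are independent given $P$, then $I(P;V'|V)\leq Cd\,\omega(t)$.
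\end{lem}

\begin{proof}
Put $s(t)=\E\,b(P,P')$, where $P'$ is a new draw from the posterior given $V$. Condition on $V$, and apply Lemma \ref{contract} to the posterior and the observation $V'$. Averaging over $R$ drawn from the same posterior, and then over $V$, gives
\begin{equation}\label{rec}
I(P;V'|V)\leq ts(t)/8+C_0d\,\omega(t),
\end{equation}
where $C_0$ depends only on $p$. Since $V+V'\sim T_{2t}(P)$ is sufficient, Lemma \ref{replica}, applied conditionally on $V$, gives $t\,s(2t)\leq I(P;V'|V)$.

Put $\tau(t)=ts(t)/\omega(t)$. As $\omega(t)\leq2\omega(2t)$, we obtain $\tau(2t)\leq\tau(t)/2+4C_0d$. Because $P$ has finitely many values, $s(t)$ is bounded, so $\tau(t)\to0$ as $t\to0$. Iterating from $2^{-m}t$ and letting $m\to\infty$ gives $\tau(t)\leq8C_0d$. We substitute this in (\ref{rec}).
\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{lower}]
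We may assume $M\geq N$. If the true matrix is determined by a random label $Z$ with finitely many values, then
\begin{equation}\label{bayes}
\cG_p\geq I(Z;W_{n+1}|W^n)=I(Z;W^{n+1})-I(Z;W^n).
\end{equation}
Since $Z$ has finitely many values, the right side is continuous, in total variation, in the distributions of $W_1$ given $Z$. Thus (\ref{bayes}) remains valid for limits of admissible distributions. In particular, $A$ and $B$ may have zero entries as long as $AB$ is positive.

\medskip\noindent(Case 1) $p>2$.

Here $\theta(\infty)=1/(p-1)$ and $\kappa(\infty)=1/(p-2)$ are finite. The distribution $T_t(\infty)$ is well defined: it is a positive $\alpha$-stable law. By (\ref{density}) and Scheff\'e's lemma, $T_t(x)\to T_t(\infty)$ in total variation as $x\to\infty$. Formulas (\ref{density})--(\ref{b}) remain valid at $\infty$, and give
\begin{equation}\label{infty}
K_\infty:=K(1,\infty)=\frac{1-\alpha}{p-2},\qquad2b(1,\infty)=\frac{2^{1-\alpha}-1}{p-2}\geq K_\infty\log2 .
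\end{equation}

\noindent(Step 1) Construction. Index the first $h\ell$ columns by pairs $(g,j)$, where $g\leq h$ and $j\leq\ell$. Let the labels $Z_{ig}$, for $i\leq M$ and $g\leq h$, be independent and uniform on $\{1,\dots,\ell\}$. For $\mu>0$ and $\eta>1$, put
\[
P_{i,(g,j)}=\frac\mu2\bigl(\eta^{Z_{ig}}\eta^{-j}+\eta^{-Z_{ig}}\eta^{j}\bigr).
\]
Let each remaining column be $\eta$ times the first column. Each group $g$ uses two non-negative rank-one terms, so $P$ has a non-negative factorization of inner dimension $2h\leq H$.

The entry $P_{i,(g,j)}$ equals $\mu$ if $j=Z_{ig}$, and all other entries tend to $\infty$ as $\eta\to\infty$. In the limit we have $Mh$ independent blocks, each with one exceptional entry at an unknown position. This is the one-spike-per-block prior familiar from sparse estimation and prediction (see, for example, \cite{MJ}).

\noindent(Step 2) Information in one block. Let $f(v)$ be the mutual information between a uniform label in $\{1,\dots,\ell\}$ and $\ell$ conditionally independent observations, distributed as $T_{v/K_\infty}(1)$ at the label and as $T_{v/K_\infty}(\infty)$ elsewhere. By (\ref{bayes}), sufficiency and (\ref{scaling}),
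\begin{equation}\label{increment}
\cG_p\geq Mh\bigl\{f((1+1/n)v)-f(v)\bigr\},\qquad v=nK_\infty\mu^{2-p}.
\end{equation}
As $\mu$ is arbitrary, this holds for every $v>0$.

Comparing with the distribution $T_{v/K_\infty}(\infty)^{\otimes\ell}$ gives $f(v)\leq v$. The distributions for two different labels differ in two coordinates, so their affinity is at most $2^{-v}$ by (\ref{infty}). For $v_1=2\log_2\ell$, Lemma \ref{replica} and $\ell\geq2$ give
\[
f(v_1)\geq-\log\Bigl(\frac1\ell+\frac{\ell-1}{\ell^3}\Bigr)\geq\log\ell-\log\frac54\geq\frac23\log\ell .
\]

\noindent(Step 3) Choice of the scale. Put $v_0=(1+1/n)^{-2(n+1)}v_1$. Then $f(v_0)\leq v_0\leq e^{-2}v_1\leq\frac25\log\ell$. Thus $f$ increases by at least $\frac14\log\ell$ during the $2(n+1)$ multiplications by $1+1/n$ that lead from $v_0$ to $v_1$. One of these increments is at least $\log\ell/\{8(n+1)\}$, and (\ref{increment}) proves the claim.

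\medskip\noindent(Case 2) $1\leq p\leq2$.

This is a standard two-point argument in each block. Divide the columns into $H$ non-empty groups of sizes $N_g$. Since $b(1,\cdot)$ is continuous and unbounded, we can choose $y_g$ with $N_g\,b(1,y_g)=1/n$. Let the $A_{ig}$ be independent and uniform on $\{1,y_g\}$, and let $B$ be the indicator matrix of the groups. There are $MH$ independent blocks.

In one block, let $Q_0,Q_1$ be the two possible distributions of a new observation, and let $w,1-w$ be their posterior probabilities. The Kullback--Leibler divergence dominates the squared Hellinger distance $\int(\sqrt{\d Q}-\sqrt{\d Q'})^2$. Hence the posterior expected error of any prediction is at least
\[
w(1-w)\int\bigl(\sqrt{\d Q_0}-\sqrt{\d Q_1}\bigr)^2=2w(1-w)(1-e^{-1/n})\geq\frac{w(1-w)}n .
\]
Moreover, $\E\sqrt{w(1-w)}=\frac12\aff(Q_0,Q_1)^n=1/(2e)$. So each block contributes at least $1/(4e^2n)$ to (\ref{bayes}).
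\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(Step 1) Finitely supported priors. We average over sample sizes, as in \cite{YB}. The quantity $I(P;W_{j+1}|W^j)=I(P;W_{j+1})-I(W^j;W_{j+1})$ does not increase with $j$. Put $m=\lceil(n+1)/2\rceil$. There are at least $n/2$ indices $j$ with $m\leq j\leq n$, and $n+1\leq2m$. By the chain rule and sufficiency,
\[
\frac n2\,I(P;W_{n+1}|W^n)\leq I(P;W_{m+1},\dots,W_{2m}|W^m)=I(P;V'|V),
\]
where $V,V'\sim T_m(P)$ are independent given $P$.

The rank $r$ of $P$ is now a random positive integer, and its entropy is at most $\E r\,\log2$. Apply Lemma \ref{double} conditionally on $r$. Since $m\geq1$ and $MN/(M+N)\leq\min\{M,N\}$, we have $\omega(m)\leq2\Lambda_r$. Hence
\[
I(P;V'|V)\leq\E r\,\log2+I(P;V'|V,r)\leq C\,\E[r(M+N)\Lambda_r].
\]
Thus, with $\psi(P)=Cr(M+N)\Lambda_r/n$, every finitely supported prior satisfies
\begin{equation}\label{average}
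I(P;W_{n+1}|W^n)\leq\E\,\psi(P).
\end{equation}

\noindent(Step 2) Finitely many true matrices. Fix $P_1,\dots,P_l$. The vectors in $\mathbb R^l$ that dominate $(\E_{P_i}[G])_i$ for some learning method form a non-empty, convex, upward closed set. Suppose that it does not contain $(2\psi(P_i))_i$. A separating hyperplane then gives a prior $\pi$ under which every method with finite errors has average error at least $2\sum_i\pi_i\psi(P_i)$. The Bayesian predictive distribution of $\pi$ has error at most $\max_jK(P_i,P_j)<\infty$ at $P_i$, so this contradicts (\ref{average}). Hence some method has $\E_{P_i}[G]\leq2\psi(P_i)$ for all $i$.

\noindent(Step 3) All true matrices. Allow predictions on the compact space $[0,\infty]^{MN}$. Let $Q$ be the distribution of $W^n$ when all means are $1$, and put $f_P=\d q_P^{\otimes n}/\d Q$. Identify a method with the joint distribution $\Gamma=Q(\d w^n)\hat q(\d w|w^n)$. The distributions with first marginal $Q$ form a weakly compact set. On this set $\Gamma\mapsto f_P\Gamma$ is weakly continuous, because $f_P$ can be approximated in $L^1(Q)$ by bounded continuous functions. Therefore
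\[
\E_P[G]=\KL\bigl(q_P^{\otimes(n+1)}\,\|\,f_P\Gamma\bigr)
\]
is lower semicontinuous in $\Gamma$. The closed sets $\{\Gamma:\E_P[G]\leq2\psi(P)\}$ have the finite intersection property by Step 2, so they have a common point. Moving any predictive mass at infinity to a finite point does not increase $G$.
\end{proof}

\section{Discussion}

We discuss the result in three respects.

\subsection{Relationship with the Real Log Canonical Threshold}

By (\ref{K}), $K(x,y)$ lies between constant multiples of $(x-y)^2$ on every compact interval of positive numbers. So, as long as the entries of the true and fitted matrices stay in such an interval, the RLCT is the same for all $p$. This is the argument of \cite[Section 5.3]{HW}, and it does not distinguish $p=2$ from $p=3$.

The minimax error does distinguish them. For $M=N$ and $H=H_0=2$, inequality (\ref{HWbound}) gives $\lambda\leq2N-1$, and a regular model with the same number of parameters has coefficient $2N$. In contrast, for every $n\geq1$,
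\[
\cG_2\leq\frac{4C_2N}{n},\qquad\cG_p\geq\frac{N\log N}{8(n+1)}\quad\text{for all }p>2 .
\]
For $p>2$, no choice of prior or learning method makes a bound such as (\ref{HWbound}) uniform over all positive true matrices, even after multiplication by a constant. The lower bound does not weaken as $p\downarrow2$. Hence, for large $N$, the function $p\mapsto\cG_p$ is discontinuous at $p=2$.

\subsection{Role of Compactness}

The true matrices in Theorem \ref{lower} depend on $n$ and leave every compact set, so they do not contradict \cite{HW,HME}. The next proposition shows that large entries are necessary for the logarithm.

\begin{prop}
Let $p>2$ and $M,N,n\geq1$. There is a learning method with $\E_P[G]\leq C_p\,r(M+N)/n$ for every $r$ and every matrix $P$ of rank $r$ with entries in $(0,n^{1/(p-2)}]$.
\end{prop}

\begin{proof}
Case 2 of Lemma \ref{contract} uses $p=2$ only through (\ref{twofacts}). Both inequalities there also hold for $p>2$ when $\rho\leq1$, because $u^{-p}\geq2^{2-p}u^{-2}$ for $u\leq2$. The proof of Lemma \ref{double} uses only reference matrices in the support of the prior. Therefore $I(P;V'|V)\leq Cd(1+1/t)$ when all entries are at most $1$.

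Now apply (\ref{scaling}) with $U=n^{1/(p-2)}$. The entries become at most $1$, and $t=m$ becomes $m/n\geq1/2$. The proof of Theorem \ref{upper}, restricted to these matrices, then applies with $\Lambda_r$ replaced by $1$.
\end{proof}

Thus an upper bound on the entries, as assumed in \cite{HW}, changes the minimax order when $p>2$. When $1\leq p\leq2$, the order $H(M+N)/n$ is attainable with neither an upper nor a lower bound on the entries, even from a single observed matrix.

\subsection{Future Study}

The method in Theorem \ref{upper} is obtained by a compactness argument. We have not given an explicit prior or an efficient algorithm that attains the bound, and we have not determined the leading constants. For $p>2$, we have also not determined the order for $H=1$, or how the logarithm appears as an upper bound on the entries grows beyond $n^{1/(p-2)}$.

\section{Conclusion}

For NMF with Tweedie observations of power $p\geq1$, unrestricted positive entries and $2\leq H\leq\min\{M,N\}$, we determined the minimax generalization error at every sample size, up to constants depending on $p$. It has order $H(M+N)/n$ up to and including the exponential distribution. Beyond that distribution it is larger by the factor $\log(e\min\{M,N\}/H)$.

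\end{document}
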